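\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\1{\mathbf{1}}
\def\cH{\mathcal{H}}
\def\hS{\widehat{S}}
\def\hmu{\widehat{\mu}}

\title{A Short Proof of the Sample Complexity of Identifying Good Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katz-Samuels and Jamieson proved an instance-specific lower bound on the number of samples needed to find any $k$ of the $m$ best arms of a Gaussian bandit. Their proof swaps blocks of arms and runs the algorithm against a non-stationary ``Simulator.'' We give a one-page proof that changes a single mean and applies Jensen's inequality. It uses no bandit lemma, treats all $k$ at once, and improves the constant from $1/64$ to $1/8$. It covers both the stopping rules treated by the original proof and the instance-dependent times of the SimplePAC framework. We also give a short proof of the companion upper bound for identifying an $\epsilon$-good arm.
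\end{abstract}

\section{Introduction}

An adaptive experiment often has many acceptable answers. Lower bounds are then awkward to prove, because ruling out one answer leaves the experimenter free to give another. Katz-Samuels and Jamieson \cite{KJ} overcame this difficulty for the problem of finding $k$ out of $m$ good arms. This paper shows that an elementary symmetry is enough.

Consider a shuffled pile of coins, and a player who must select a few with a high chance of heads. If two coins are identical, she selects them equally often, whatever her strategy. So if she selects a particular good coin much more often than a particular bad one, she must be tossing the bad coin often enough to notice that it is not a copy of the good one. When she selects $k$ of $m$ good coins, some good coin is selected with probability at least about $k/m$. We will see that this forces about $(k/m)\Delta^{-2}$ tosses, in expectation, of a bad coin that is worse by $\Delta$. Adding over the bad coins gives the bound.

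We take this lower bound, \cite[Theorem 1]{KJ}, as the main theorem, since it underlies both problems studied there. We also reprove the upper bound for $\epsilon$-good arms, \cite[Theorem 2]{KJ}. We do not revisit the upper bounds for the threshold problem.

\subsection{Multi-armed bandits}

An instance $\rho$ consists of $n$ reward distributions, or arms, with means $\mu_1\ge\dots\ge\mu_n$. Write $\Delta_{i,j}=\mu_i-\mu_j$. Given $\epsilon>0$, let $m=|\{i:\mu_i>\mu_1-\epsilon\}|$. The arms in $[m]=\{1,\dots,m\}$ are \emph{good} and the others are \emph{bad}. We assume $m<n$, so that a bad arm exists, and fix $k\in[m]$.

In round $t=1,2,\dots$ an algorithm pulls a position $I_t\in[n]$, receives a fresh sample $X_t$ from the arm in that position, and recommends a set $\hS_t\subseteq[n]$. Its decisions are measurable functions of its observations so far and an independent random seed. Let $T_a(t)$ count the pulls of position $a$ in the first $t$ rounds. For a permutation $\pi$ of $[n]$, the instance $\pi(\rho)$ has arm $i$ in position $\pi(i)$. A recommendation on $\pi(\rho)$ is \emph{correct} if it is a subset of $\pi([m])$ with at least $k$ elements.

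\subsection{Revisiting the stopping time}

The statement in \cite{KJ} attaches a stopping time $\tau_\pi$ to each permutation. That paper uses these times in two ways, and we allow both.

\begin{definition}\label{def:valid}
Stopping times $(\tau_\pi)$ are \textbf{$\delta$-valid} for an algorithm on $\rho$ if either of the following holds.
\begin{enumerate}
\item[(a)] They come from one stopping rule, which sees only the seed and the observations, and $\P_{\pi(\rho)}(\hS_{\tau_\pi}\text{ is correct})\ge1-\delta$ for every $\pi$.
\item[(b)] They depend on $\pi$ arbitrarily, and $\P_{\pi(\rho)}(\hS_t\text{ is correct for all }t\ge\tau_\pi)\ge1-\delta$ for every $\pi$.
\end{enumerate}
\end{definition}

The proof in \cite{KJ} treats case (a): it compares the probabilities, under two permutations, of one and the same event about the final output. Case (b) is the SimplePAC, or unverifiable, guarantee to which the theorem is applied.

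Read literally, the wording in \cite{KJ} also lets $\tau_\pi$ depend on $\pi$ while requiring correctness only at the instant $\tau_\pi$. On that reading the statement is false. Take $\mu=(\epsilon,0,0)$ and $k=1$, recommend $\hS_t=\{t\}$ for $t=1,2,3$, and put $\tau_\pi=\pi(1)$. Then $\hS_{\tau_\pi}$ is always correct and $\tau_\pi\le3$, whereas the asserted lower bound $\epsilon^{-2}/64$ is arbitrarily large. Definition~\ref{def:valid} serves to exclude this reading.

\subsection{Related work}

\textbf{Lower bounds.}
The only earlier proof for general $k$ that we know of is the original one. It finds a block of $\lceil m/k\rceil$ good arms that the output is likely to meet, swaps it with a block of bad arms, and analyzes the swap with the Simulator of Simchowitz, Jamieson and Recht \cite{SJR}. It then converts a tail bound into an expectation and sums over blocks. Zhao et al.\ \cite{ZSSJ} extract a sharper variant from that same proof, and separately prove a fixed-budget bound over a class of instances.

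Comparison with an instance that has tied arms is a known idea. The closest precedent is due to Garivier, M\'enard and Stoltz \cite[Section 3]{GMS}, who turn a suboptimal arm into a copy of an optimal one to compare their pull counts under a symmetric strategy. Chen, Li and Qiao \cite{CLQ} use ties and random labels for best-arm identification. Tied reference laws also appear in recent work on gap entropy \cite{AKL,YZZ}. Our likelihood ratio calculation is standard \cite{KCG}, as is truncation by Markov's inequality. Our use of Jensen's inequality is the easy half of the Donsker--Varadhan formula.

Katz-Samuels and Jamieson considered tying whole blocks of arms. They remarked that this works for $k=1$ but fails for $k>1$, where the algorithm's behavior on the tied instance cannot be determined. Our contribution is to tie just one pair of arms and to choose events for which that behavior cancels out.

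\medskip\noindent\textbf{Upper bounds.}
Here we stay closer to \cite{KJ}. We keep their algorithm, the form of their stopping time, and their decomposition by the first successful bracket. They control the cost of a bracket with a weighted concentration inequality from \cite{JJ}, followed by an arm-by-arm conditional Jensen argument. We replace both steps by the textbook first-moment estimate for UCB (see \cite{LS}) and Markov's inequality.

\section{Lower bounds}

As in \cite{KJ,SJR,CLQ}, the cost of an algorithm is averaged over a uniformly random permutation, written $\pi\sim\mathbb{S}^n$. The algorithm may know $\rho$, and nothing is required of it on instances other than the $\pi(\rho)$.

\begin{theorem}\label{thm:lower}
Let arm $i$ have distribution $\mathcal{N}(\mu_i,1)$, where $\mu\in\mathbb{R}^n$, and let $0<\delta\le1/12$. For every algorithm and all $\delta$-valid stopping times $(\tau_\pi)$,
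\[
\E_{\pi\sim\mathbb{S}^n}\E_{\pi(\rho)}[\tau_\pi]\ \ge\ \frac18\Big(-\Delta_{1,m+1}^{-2}+\frac km\sum_{i=m+1}^n\Delta_{1,i}^{-2}\Big).
\]
\end{theorem}

\begin{remark}
Each round has one pull, so $\tau_\pi=\sum_iT_{\pi(i)}(\tau_\pi)$. Thus \cite[Theorem 1]{KJ} is the same inequality with $1/64$ in place of $1/8$, for $\delta<1/16$.
\end{remark}

The complete proof is in Appendix~\ref{app:lower}.

\section{Algorithm}\label{sec:alg}

For the upper bound we adopt the conventions of \cite{KJ}: rewards are $1$-sub-Gaussian, means lie in $[0,1]$, and $\log x=\max(\ln x,1)$. The algorithm uses the radius $U(s,\alpha)=c_0\sqrt{s^{-1}\log(\log(s)/\alpha)}$. By the finite-time law of the iterated logarithm \cite{JMNB,KCG}, the universal constant $c_0$ can be chosen so that the running averages $\hmu_s$ of any arm with mean $\mu$ satisfy
\begin{equation}\label{eq:lil}
\P\big(\exists s\ge1:\ |\hmu_s-\mu|>U(s,\alpha)\big)\le\alpha\qquad(0<\alpha<1).
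\end{equation}

The Infinite UCB algorithm \cite[Algorithm 1]{KJ} works with \emph{brackets} $A_1,A_2,\dots$. These are independent uniformly random subsets of $[n]$ with $|A_r|=\min(n,2^r)$, and each keeps its own samples. Let $T_{i,r}$ be the current number of pulls of arm $i$ in bracket $r$, and let $\hmu_{i,r,s}$ be the average of its first $s$ samples there. Put $\beta_r=\delta/(r^2|A_r|)$. Starting with $\ell=0$ open brackets and $R_0=0$, round $t$ goes as follows.
\begin{enumerate}
\item If $t\ge\ell2^\ell$, open $A_{\ell+1}$ and increase $\ell$ by one.
\item Set $R_t=R_{t-1}+1$ if $R_{t-1}<\ell$, and $R_t=1$ otherwise.
\item In bracket $r=R_t$, pull an arm with $T_{i,r}=0$ if there is one. Otherwise pull an arm $i\in A_r$ with the largest upper bound $\hmu_{i,r,T_{i,r}}+U(T_{i,r},\delta)$.
\item Among all pairs $(i,r)$ with $T_{i,r}\ge1$, find one with the largest lower bound $\hmu_{i,r,T_{i,r}}-U(T_{i,r},\beta_r)$. Recommend its arm, denoted $O_t$.
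\end{enumerate}

\section{Upper bounds}

For $j\in[m]$ and $i\in[n]$, let $g_{i,j}=\max(\Delta_{j,i},\Delta_{i,m+1})\in(0,1]$, and define
\[
\cH(j)=\frac1j\bigg(\sum_{i=1}^m g_{i,j}^{-2}\log\frac{n\log(g_{i,j}^{-2})}{j\delta}+\sum_{i=m+1}^n g_{i,j}^{-2}\log\frac{\log(g_{i,j}^{-2})}{\delta}\bigg).
\]
We have $g_{i,j}=\Delta_{i,m+1}$ for $i\le j$ and $g_{i,j}=\Delta_{j,i}$ for $i>m$. So $\cH(j)$ is the quantity $\cH_{\mathrm{best}}(\epsilon;j)$ of \cite{KJ} with its doubly logarithmic factors written out.

\begin{theorem}\label{thm:upper}
Let $0<\delta\le0.025$ and run the algorithm of Section~\ref{sec:alg}. There is a stopping time $\tau$ such that $\P(\exists t\ge\tau:\mu_{O_t}\le\mu_1-\epsilon)\le2\delta$ and, for a universal constant $c$,
\[
\E[\tau]\le c\min_{j\in[m]}\cH(j)\log\cH(j).
\]
\end{theorem}

\begin{remark}
This implies \cite[Theorem 2]{KJ}, whose bound has an additional term $\Delta_{j,m+1}^{-2}$ inside the last logarithm.
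\end{remark}

The proof is in Appendix~\ref{app:upper}.

\appendix

\section{Proof of the lower bound}\label{app:lower}

We first bound the number of pulls of bad arms at a fixed time $t$. Draw $\pi$ uniformly, run the algorithm on the Gaussian instance $\pi(\rho)$, and let $\P$ and $\E$ refer to this whole experiment. Let
\[
S=\pi^{-1}(\hS_t),\qquad N_i=T_{\pi(i)}(t)
\]
be the recommendation and the pull counts in terms of the original arms.

\begin{lemma}\label{lem:fixed}
If $p=\P(S\subseteq[m],\ |S|\ge k)$, then
\[
\sum_{i>m}\E[N_i]\ \ge\ \frac{3p}{4}\cdot\frac km\sum_{i>m}\Delta_{1,i}^{-2}\ -\ \frac{3(1-p)}{2}\,\Delta_{1,m+1}^{-2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Choose a good arm.}
Since $\sum_{j\le m}\P(j\in S\subseteq[m])=\E[|S|\1\{S\subseteq[m]\}]\ge kp$, we can fix $j\le m$ with $\P(j\in S\subseteq[m])\ge kp/m$. Put $C=[m]\setminus\{j\}$, and for each arm $a\notin C$ define the event
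\[
B_a=\{S\setminus C=\{a\}\}.
\]
These events are disjoint. We have $B_j=\{j\in S\subseteq[m]\}$, and the recommendation is incorrect on $B_i$ for every $i>m$. Hence
\begin{equation}\label{eq:events}
\P(B_j)\ge\frac{kp}{m},\qquad\sum_{i>m}\P(B_i)\le1-p.
\end{equation}

\textbf{Step 2: Copy it onto a bad arm.}
Fix $i>m$. Let $\Q$ be the law of the same experiment with the mean of arm $i$ raised to $\mu_j$, and let $\sigma$ be the transposition of $i$ and $j$. Under $\Q$, the permutations $\pi$ and $\pi\circ\sigma$ are equally likely and present the same instance to the algorithm. So $S$ and $\sigma(S)=(\pi\circ\sigma)^{-1}(\hS_t)$ have the same law. Because $\sigma$ fixes $C$, this gives $\Q(B_i)=\Q(B_j)$. The positive random variable
\[
Z=1+\tfrac12\1_{B_j}-\tfrac12\1_{B_i}
\]
therefore satisfies $\E_\Q[Z]=1$.

\textbf{Step 3: Apply Jensen's inequality.}
Let $L=d\Q/d\P$ be the likelihood ratio of the permutation, the seed and the first $t$ rounds. Only the reward densities of arm $i$ differ between the two laws, so
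\[
\ln L=\sum_{s=1}^t\1\{I_s=\pi(i)\}\Big(\Delta_{j,i}(X_s-\mu_i)-\tfrac12\Delta_{j,i}^2\Big).
\]
Under $\P$, a fresh sample of arm $i$ has mean $\mu_i$ given $\pi$, the seed and the past. Thus $\E[\ln L]=-\frac12\Delta_{j,i}^2\E[N_i]$. Since $\E[ZL]=\E_\Q[Z]=1$,
\[
0\ \ge\ \E[\ln(ZL)]\ =\ \P(B_j)\ln\tfrac32-\P(B_i)\ln2-\tfrac12\Delta_{j,i}^2\E[N_i].
\]
Using $\ln\frac32\ge\frac38$, $\ln2\le\frac34$ and $0<\Delta_{j,i}\le\Delta_{1,i}$, we obtain
\[
\E[N_i]\ \ge\ \Delta_{1,i}^{-2}\Big(\tfrac34\P(B_j)-\tfrac32\P(B_i)\Big)\ \ge\ \tfrac34\P(B_j)\Delta_{1,i}^{-2}-\tfrac32\P(B_i)\Delta_{1,m+1}^{-2}.
\]
Sum over $i>m$ and use \eqref{eq:events}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (a) of Definition~\ref{def:valid}, modify the algorithm so that once its stopping rule fires, it repeats its recommendation forever while pulling position $1$. This reduces case (a) to case (b).

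In case (b), we may assume that $\bar\tau=\E[\tau_\pi]$ is finite. Take $t=\lfloor4\bar\tau\rfloor$. Markov's inequality gives $\P(\tau_\pi>t)\le\bar\tau/(t+1)\le\frac14$, so $\hS_t$ is correct with probability $p\ge\frac34-\delta\ge\frac23$. By Lemma~\ref{lem:fixed},
\[
4\bar\tau\ \ge\ t\ \ge\ \sum_{i>m}\E[N_i]\ \ge\ \frac12\Big(\frac km\sum_{i>m}\Delta_{1,i}^{-2}-\Delta_{1,m+1}^{-2}\Big).\qedhere
\]
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

We give each arm a quota of pulls in each bracket. A bracket that contains a well-behaved good arm cannot use up all its quotas before time $\tau$, and Markov's inequality controls the sum of the quotas. Below, $c$ denotes universal constants. We draw an independent infinite stream of rewards for each pair $(i,r)$ in advance, independently of the brackets.

Two deterministic facts are needed. First, there is a universal $c_1$ such that, for $\gamma\in(0,1]$ and $\alpha\in(0,1)$,
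\begin{equation}\label{eq:invert}
U(s,\alpha)<\gamma/2\quad\text{whenever}\quad s\ge u(\gamma,\alpha):=\big\lceil c_1\gamma^{-2}\log(\log(\gamma^{-2})/\alpha)\big\rceil.
\end{equation}
Indeed, put $b=\log(\log(\gamma^{-2})/\alpha)$ and $s=x\gamma^{-2}b$ with $x\ge1$. Then $\log s\le3\log(x)\log(\gamma^{-2})\log(b)$, so $\log(\log(s)/\alpha)\le5b\log x$. Hence $U(s,\alpha)^2\le5c_0^2\gamma^2\log(x)/x$, which is below $\gamma^2/4$ for large $x$.

Second,
\begin{equation}\label{eq:schedule}
\text{if $w\ge2^r$, then bracket $r$ receives at least $w$ pulls by round $12w\log_2w$.}
\end{equation}
To see this, take $\ell=\lceil\log_2w\rceil+1>r$. The $(\ell+1)2^{\ell-1}$ rounds with $(\ell-1)2^{\ell-1}\le t<\ell2^\ell$ cycle through exactly $\ell$ brackets. Each of these receives at least $2^{\ell-1}\ge w$ pulls, and $\ell2^\ell\le12w\log_2w$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a minimizing $j$, and write $g_i=g_{i,j}$ and $\cH=\cH(j)$. Note that $\cH\ge n/j$. Call arm $i$ \emph{high} if $\mu_i\ge(\mu_j+\mu_{m+1})/2$, and \emph{low} otherwise. A high arm is good and has $g_i=\mu_i-\mu_{m+1}$. A low arm has $g_i=\mu_j-\mu_i$. Define the quotas
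\[
K_{i,r}=\begin{cases}
u(g_i,\beta_r)&\text{if $i$ is high},\\
\inf\{s\ge1:\hmu_{i,r,s}+U(s,\delta)<\mu_j\}&\text{if $i$ is low},
\end{cases}
\qquad W_r=\sum_{i\in A_r}K_{i,r}.
\]

\textbf{Step 1: The stopping time.}
Let $\tau$ be the first round at whose end $T_{i,r}\ge K_{i,r}$ for some high arm $i$ and some bracket $r$. High arms have deterministic quotas, so $\tau$ is a stopping time. By \eqref{eq:lil}, with probability at least $1-\sum_r|A_r|\beta_r\ge1-2\delta$ we have $|\hmu_{i,r,s}-\mu_i|\le U(s,\beta_r)$ for all $r$, all $i\in A_r$ and all $s$. On this event, \eqref{eq:invert} shows that from time $\tau$ on, the pair $(i,r)$ that met its quota has a lower bound greater than $\mu_i-g_i=\mu_{m+1}$. No bad arm ever has such a lower bound, so $O_t$ is good for all $t\ge\tau$.

\textbf{Step 2: The expected quotas.}
Let $i$ be low and $s\ge u(g_i,\delta)$. If $K_{i,r}>s$, then $\hmu_{i,r,s}>\mu_i+g_i/2$, which has probability at most $e^{-sg_i^2/8}$. Summing over $s$ gives $\E[K_{i,r}]\le u(g_i,\delta)+8g_i^{-2}$.

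Now let $r=r_0+q$, where $r_0=\lceil\log_2(4n/j)\rceil$ and $q\ge0$. Then $2^r\le2^{q+3}n/j$ and $1/\beta_r\le(2^r)^3/\delta$. So for every high arm,
\[
K_{i,r}\le c(q+1)\,g_i^{-2}\log\frac{n\log(g_i^{-2})}{j\delta}.
\]
Since $A_r$ is independent of the quotas,
\[
\E[W_r]=\frac{|A_r|}{n}\sum_{i=1}^n\E[K_{i,r}]\le c\,2^q(q+1)\cH\le c\,4^q\cH.
\]
Put $w_q=c_24^q\cH$. For a large enough universal $c_2$ we have $w_q\ge2^r$ and, by Markov's inequality, $\P(W_r>w_q)\le1/16$.

\textbf{Step 3: One successful bracket suffices.}
With $r=r_0+q$, let $E_q$ be the event that $W_r\le w_q$ and that some $a\in A_r\cap[j]$ satisfies $\hmu_{a,r,s}+U(s,\delta)\ge\mu_j$ for all $s$. On $E_q$, bracket $r$ never pulls a low arm beyond its quota, because that arm's upper bound is then below $\mu_j$. At any time before $\tau$, every high arm of the bracket, including $a$, is strictly below its quota. The bracket has then received fewer than $W_r\le w_q$ pulls. By \eqref{eq:schedule}, $\tau\le12w_q\log_2w_q$ on $E_q$.

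\textbf{Step 4: Summing over brackets.}
The bracket $A_r$ either equals $[n]$ or misses $[j]$ with probability at most $(1-j/n)^{2^r}\le e^{-4}$. Applying \eqref{eq:lil} to the first arm of $A_r\cap[j]$, conditionally on $A_r$, gives
\[
\P(E_q^c)\le\tfrac1{16}+e^{-4}+\delta<\tfrac18.
\]
Each $E_q$ depends only on its own bracket and that bracket's reward streams, so these events are independent. Almost surely one of them occurs, and the first has index $q$ with probability at most $8^{-q}$. Therefore
\[
\E[\tau]\le\sum_{q\ge0}8^{-q}\cdot12w_q\log_2w_q\le c\,\cH\log(\cH)\sum_{q\ge0}(q+1)2^{-q}=4c\,\cH\log\cH.\qedhere
\]
\end{proof}

\end{document}
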